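# A Staircase Law for the D-Efficiency of Online Samplers of Multi-dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a multi-dimensional time series arrives too fast to be processed in full, a least squares fit can be updated on a fraction $q$ of it. Xie, Bai and Ma showed that, for elliptical covariates, leverage score sampling is D-optimal among rules that see only the current covariate. Its efficiency relative to the full stream vanishes with $q$. We determine how far this can be improved by a sampler that may use the responses, a clock and all previously selected data, but has only $M$ states in which to remember what it discards. For a vector autoregression with Gaussian errors and $d$ coefficients, and for $M=\lceil q^{-a}\rceil$ with $2a$ not an integer, the optimal D-efficiency tends to $\min(\lfloor 2a\rfloor,d)/d$ as $q\to0$. Each jump is located to within a bounded number of bits. The bound holds for every regular estimator and is attained by unweighted least squares on the selected data.

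**Keywords:** Streaming data; D-optimality; Finite memory; Vector autoregression; Information bound.

## 1. Introduction

Sensors in power grids and similar networks can produce observations faster than the attached processors can absorb them. A common remedy is to place a cheap sampler in front of the estimator and to update the model only when the sampler selects an observation. The precision of such a system depends on how often the sampler may select. It also depends on how much the sampler can remember between selections, and this second dependence has an unexpected form.

**Example.** Suppose the loads of two regions follow a centered Gaussian autoregression of order one, with four unknown coefficients. At a small sampling rate $q$, leverage score sampling keeps a fraction of about $q\log(1/q)$ of the precision of the full stream. Now give the sampler a register with $q^{-a}$ states. Our results show that the best possible D-efficiency has the following limit as $q\to0$.

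| $a$ | $[0,\frac12)$ | $(\frac12,1)$ | $(1,\frac32)$ | $(\frac32,2)$ | $(2,\infty)$ |
|---|---|---|---|---|---|
| D-efficiency | $0$ | $\frac14$ | $\frac12$ | $\frac34$ | $1$ |

Raising $a$ from $0.51$ to $0.99$ nearly doubles the number of bits and gains nothing. Raising it from $0.99$ to $1.01$ doubles the precision.

Design-based data reduction was developed for independent data by Wang, Yang and Stufken (2019) and Pronzato and Wang (2021), among others. For time series, Xie, Bai and Ma (2023) considered the samplers $\mathcal S(s)$ that select a unit with probability $s(x_t)$, where $x_t$ is its covariate. They proved that leverage score sampling (LSS) is D-optimal in this class when $x_t$ is elliptical. The class excludes rules with memory. It also excludes rules that use the responses, such as the residual censoring of Berberidis, Kekatos and Giannakis (2016) and the offline selectors of Borodow (2026). At the other extreme, the level-triggered schemes of Fellouris (2012) accumulate real-valued statistics and reach full efficiency with rare transmissions.

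Inference with finite memory goes back to Hellman and Cover (1970); see Berg, Ordentlich and Shayevitz (2024) for a survey. Braverman, Garg and Woodruff (2020) and Braverman, Garg and Zamir (2021) found, up to constant factors, the number of bits needed to detect the bias of a coin. The closest result to ours is due to Wu, Wang and Deng (2026, eq. (5.2)). If an $M$-state machine reads $T$ independent $N(\mu,I_d)$ vectors, they show that the Fisher information $\mathcal I$ of its final state satisfies
$$
\operatorname{tr}\mathcal I\le \frac{2T(2\log M+d)}{\log(T+2)}. \tag{1}
$$
This bound is linear in the number of bits, so it cannot detect a staircase.

Our aim is to find the exact first-order trade-off between sampling rate, memory and precision. We prove an information bound for dependent data and arbitrary adaptive selection, and we construct a sampler that attains it. As a special case, for $M=\lceil T^a\rceil$ the leading constant $4a$ in (1) improves to $\min(\lfloor2a\rfloor,d)$, which is sharp when $2a$ is not an integer.

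Section 2 describes the model. Section 3 defines the samplers and states the results. Section 4 gives the algorithm, and Section 5 discusses what remains open. Proofs are in the Supplementary Material.

## 2. Model Assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm, a prime for the transpose, and $\preceq$ for the Loewner order.

Let $y_t\in\mathbb R^K$ and $Y_t=(y_t',\dots,y_{t-p_1+1}')'$. The covariate $x_t\in\mathbb R^p$ consists of a fixed subset of the coordinates of $Y_{t-1}$, followed by an extraneous vector $v_t$. Either part may be absent. The model and its companion form are
$$
y_t=B'x_t+e_t,\qquad Y_t=FY_{t-1}+G(\Psi v_t+e_t), \tag{2}
$$
where $G=(I_K,0,\dots,0)'$. We make three assumptions.

1. The errors $e_t$ are i.i.d. $N(0,\Omega)$ with $\Omega\succ0$.
2. The process $v=(v_t)$ is stationary, ergodic and independent of the errors. Its law does not involve $B$, and $E[v_tv_t']$ is finite and nonsingular.
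3. The spectral radius of $F$ is less than one, and $(y_t)$ is the stationary solution.

Seasonal lags and an intercept are allowed, and $x_t$ need not be elliptical. The companion structure gives
$$
V_b:=\sum_{i=0}^{b-1}F^iG\Omega G'(F^i)'\succeq V_{p_1}\succ0\qquad(b\ge p_1).
$$
Given $v$, the vector $Y_0$ is therefore nondegenerate Gaussian, with parameters continuous in $B$. In particular, $\Sigma=E[x_tx_t']$ is nonsingular.

Put $\theta=\operatorname{vec}B$ and $d=pK$. Least squares on the full stream has asymptotic precision $P_*=\Omega^{-1}\otimes\Sigma$. The standardized scores and their normalized sum are
$$
z_t=(\Omega^{-1/2}e_t)\otimes(\Sigma^{-1/2}x_t),\qquad \Lambda_n=n^{-1/2}\sum_{t=1}^nz_t .
$$
The $z_t$ are stationary ergodic martingale differences with covariance $I_d$, so $\Lambda_n\Rightarrow N(0,I_d)$.

For $h\in\mathbb R^d$, let $\theta_n=\theta+n^{-1/2}P_*^{-1/2}h$. The log likelihood ratio of $(v,Y_0,y_1,\dots,y_n)$ for $\theta_n$ against $\theta$ is $h'\Lambda_n-\|h\|^2/2+o_P(1)$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) then reads as follows. If $(W_n,\Lambda_n)\Rightarrow(W,\Lambda)$ under $\theta$, then under $\theta_n$ the law of $W_n$ converges to
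$$
A\longmapsto E\big[1_A(W)\,e^{h'\Lambda-\|h\|^2/2}\big]. \tag{3}
$$

## 3. Optimal Online Sampling under a Memory Budget

### 3.1. Samplers with a Finite Register

Randomization is supplied by a sequence $U=(U_t)$ of i.i.d. uniform variables, independent of the data.

**Definition 3.1.** An *$M$-state sampler* for a stream of length $n$ has a register $w_t\in\{1,\dots,M\}$ and a log $L_t$, with $w_0$ fixed and $L_0$ empty. At time $t$, an arbitrary measurable function of
$$
(t,\ w_{t-1},\ x_t,\ y_t,\ L_{t-1},\ U)
$$
determines $w_t$ and whether unit $t$ is selected. If it is selected, $(t,x_t,y_t,w_{t-1})$ is appended to the log. Otherwise $L_t=L_{t-1}$.

Let $I$ be the set of selected times. A sequence of such samplers, one for each $n$, belongs to $\mathcal S(q,M)$ if $\limsup_nE|I|/n\le q$.

Only memory about discarded units is charged. The case $M=1$ contains every sampler $\mathcal S(s)$ of rate at most $q$. It also allows thresholding a residual or leverage computed from earlier selected units. Running means over all units, as used in the implementation of Xie, Bai and Ma, would count toward the register.

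**Definition 3.2.** An estimator $\hat\theta_n$ based on $(L_n,U)$ has *relative precision* $Q\succ0$ if, for every $h$,
$$
\sqrt n\,P_*^{1/2}(\hat\theta_n-\theta_n)\Rightarrow N(0,Q^{-1})\quad\text{under }\theta_n .
$$
Its *D-efficiency* is $(\det Q)^{1/d}$. We write $\operatorname{eff}(q,M)$ for the supremum of the D-efficiency over all samplers in $\mathcal S(q,M)$ and all such estimators.

This is the usual notion of a regular, asymptotically normal estimator. The estimator of Xie, Bai and Ma is
$$
\hat B_{n,I}=\Big(\sum_{t\in I}x_tx_t'\Big)^{-1}\sum_{t\in I}x_ty_t'. \tag{4}
$$
Under $\mathcal S(s)$ it has $Q=I_K\otimes\Sigma^{-1/2}E[s(x_t)x_tx_t']\Sigma^{-1/2}$. For LSS with centered Gaussian covariates, its D-efficiency is asymptotic to $(2/p)\,q\log(1/q)$.

We measure the information in the log by
$$
\mathcal J_n=\operatorname{var}\big(E[\Lambda_n\mid L_n,U]\big)\preceq I_d .
$$
This includes whatever is encoded in the selection times. The following lemma is a standard Cramér–Rao inequality.

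**Lemma 3.3.** *Every relative precision satisfies $u'Qu\le\liminf_nu'\mathcal J_nu$ for all $u\in\mathbb R^d$.*

### 3.2. The Information Bound and D-Optimality

**Theorem 3.4 (Information bound).** *Fix the model, $k\in\{0,\dots,d-1\}$ and $\varepsilon>0$. There is $c>0$ such that, whenever $qM^{2/(k+1)}\le c$, every sampler in $\mathcal S(q,M)$ satisfies*
$$
\limsup_n\operatorname{tr}\mathcal J_n\le k+\varepsilon .
$$
*Hence every relative precision satisfies $Q\preceq I_d$ and $\operatorname{tr}Q\le k+\varepsilon$.*

About $1/q$ units pass between selections, and over that time the sum of one score coordinate moves by about $q^{-1/2}$. An ordinary counter for it needs about $q^{-1/2}$ states. The theorem says that a register too small for $k+1$ such counters is worth no more than $k$ of them, however its states are used.

The bound is attained without changing the estimator.

**Theorem 3.5 (Attainment).** *Let $k\in\{1,\dots,d\}$ and $q\in(0,1)$, and let $m$ be a positive integer with $qm^2\ge2k$. Suppose $0\prec Q\preceq I_d$ and $\operatorname{tr}Q=k$. For every model in Section 2, Algorithm 1 belongs to $\mathcal S(q,(8km+1)^k)$, and the estimator (4) has relative precision*
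$$
\frac{1-q}{1+k/(2qm^2)}\,Q .
$$

Thus, for $k\ge1$ and $q^{-k/2}\ll M\ll q^{-(k+1)/2}$, the limiting efficient frontier is exactly $\{Q:0\preceq Q\preceq I_d,\ \operatorname{tr}Q=k\}$. It does not depend on the dynamics of the series.

**Corollary 3.6 (Staircase law).** *Let $k\in\{0,\dots,d\}$ and $q\to0$. Suppose that $Mq^{k/2}\to\infty$ if $k>0$, and that $Mq^{(k+1)/2}\to0$ if $k<d$. Then*
$$
\operatorname{eff}(q,M)\to k/d .
$$
*For $k\ge1$, the least number of bits that achieves a fixed efficiency in $((k-1)/d,\,k/d)$ is $\frac k2\log_2(1/q)+O(1)$.*

The optimum is $Q=(k/d)I_d$. The same limit therefore holds for the A-, E- and T-criteria, normalized as the harmonic mean, minimum and arithmetic mean of the eigenvalues of $Q$.

### 3.3. Independent Observations

The theorem also sharpens (1), where no sampling is involved.

**Corollary 3.7.** *Fix $d$, $\mu$ and $k\in\{0,\dots,d\}$. Let a randomized, time-varying machine with $M$ states read $T$ independent $N(\mu,I_d)$ vectors, and let $\mathcal I$ be the Fisher information of its final state at $\mu$. If $M=o(T^{(k+1)/2})$, then $\operatorname{tr}\mathcal I\le(k+o(1))T$. If $M/T^{k/2}\to\infty$, then some machine has $\operatorname{tr}\mathcal I\ge(k-o(1))T$.*

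## 4. Algorithm and Practical Implementation

The construction combines known devices. Signalling when a running sum crosses a level follows Fellouris (2012). Reusing counters for different coordinates appears in Wu, Wang and Deng (2026). The last stage is a form of balanced sampling (Deville and Tillé, 2004).

**Schedule.** The extreme points of $\{\lambda\in[0,1]^d:\sum_i\lambda_i=k\}$ are zero–one vectors. Diagonalizing $Q$ therefore gives a finite convex combination $Q=\sum_i\pi_iA_{(i)}'A_{(i)}$, where each $A_{(i)}$ is $k\times d$ with orthonormal rows. Set
$$
n_0=\lfloor qn\rfloor,\qquad \ell=\lceil n^{3/4}\rceil,\qquad n_1=n-\ell,\qquad \delta=\sqrt{2k/(qm^2)}\le1 .
$$
Divide $(n_0,n_1]$ into consecutive stretches of relative lengths $\pi_i$, up to rounding. Put $A_t=A_{(i)}$ on the $i$th stretch.

**Rounding.** Let $\operatorname{rd}(a)$ be the integer nearest to $a+U'+U''$, where $U',U''$ are independent and uniform on $(-\frac12,\frac12)$. This is triangular dither (Gray and Stockham, 1993). If $a=j+f$ with $j$ an integer and $|f|\le\frac12$, the values $j\pm1$ have probabilities $(\frac12\pm f)^2/2$, and $j$ has the remaining probability. So $\operatorname{rd}(a)$ has mean $a$ and variance $\frac14$, and $\operatorname{rd}(-a)$ has the law of $-\operatorname{rd}(a)$. At time $t$, the coordinates of a vector are rounded independently using $U_t$.

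**Algorithm 1 (Counter-assisted sampling).**

*Stage 1: pilot.* Select each unit $t\le n_0$ with probability $q$. From the selected units compute the least squares estimate $\bar B$ and the moment estimates $\bar\Sigma,\bar\Omega$, using fixed defaults in case of singularity. Put $\bar P=\bar\Omega^{-1}\otimes\bar\Sigma$. For any $p\times K$ matrix $\check B$, define
$$
z_t(\check B)=\{\bar\Omega^{-1/2}(y_t-\check B'x_t)\}\otimes\{\bar\Sigma^{-1/2}x_t\}.
$$

*Stage 2: counting.* The register $w\in\mathbb Z^k$ is set to zero at the start of each stretch. A pointer $u$ cycles through the $2k$ signed coordinate vectors of $\mathbb R^k$. For $n_0<t\le n_1$, compute $R_t=\operatorname{rd}(A_tz_t(\bar B)/\delta)$.

- If $\|R_t\|_\infty>m$ (a *large step*), select unit $t$ and put $\rho_t=R_t$. Leave $w$ and $u$ unchanged.
- Otherwise, first inspect the register. If $u'w\ge2km$ (a *signal*), select unit $t$, put $\rho_t=2km\,u$, and subtract $\rho_t$ from $w$. Then, with or without a signal, add $R_t$ to $w$ and advance $u$.

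At time $n_1$, define $\tilde B$ by
$$
\operatorname{vec}\tilde B=\operatorname{vec}\bar B+\frac{\delta}{(1-q)n}\,\bar P^{-1/2}Q^{-1}\sum_{t\in I\cap(n_0,n_1]}A_t'\rho_t . \tag{5}
$$

*Stage 3: balancing.* Put $g=\sum_{t\in I,\,t\le n_1}z_t(\tilde B)$. Select each unit $t>n_1$ with probability $q-g'z_t(\tilde B)/\ell$, truncated to $[0,1]$.

*Output* the least squares estimate (4).

**Memory.** All large steps are selected and can be recognized from $(L_t,U)$. The pointer is determined by $t$ and the number of earlier large steps. Hence the pointer, the $\rho_t$, $\tilde B$ and $g$ are functions of the time, the log and $U$, and only $w$ occupies the register. The algorithm never reads the register values that Definition 3.1 copies to the log.

**Computational cost.** For $Q=(k/d)I_d$, the matrices $A_{(i)}$ can be taken to extract the $d$ cyclic windows of $k$ coordinates. Each coordinate of $z_t(\bar B)$ is a product of two linear forms in $(x_t,y_t)$. A decision in Stage 2 then costs $O(k(p+K))$ operations, compared with $O(p^2)$ for an exact leverage score.

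## 5. Conclusion

At small sampling rates, no sampler can retain a fixed share of the information with much less than $\frac12\log_2(1/q)$ bits of memory about discarded data. Each full allotment of that many bits adds exactly $1/d$ to the limiting D-efficiency, up to one, and a partial allotment adds nothing.

These are first-order results for Gaussian errors and fixed dimension, with $n\to\infty$ before $q\to0$. We have not determined the efficiency inside the windows $M\asymp q^{-k/2}$, nor its rate of decay below the first step. Algorithm 1 uses the horizon $n$, and we have not studied its finite-sample performance.

## Supplementary Material

### S1. Proof of Lemma 3.3

Let $W_n=\sqrt nP_*^{1/2}(\hat\theta_n-\theta)$. Pass to a subsequence along which the lower limit is attained and $(W_n,\Lambda_n)\Rightarrow(W,\Lambda)$. By Definition 3.2, the law (3) is $N(h,Q^{-1})$. Taking its mean and differentiating at $h=0$ gives $E[W\Lambda']=I_d$.

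For every bounded continuous $f$,
$$
u'\mathcal J_nu\ge2E[f(W_n)u'\Lambda_n]-E[f(W_n)^2].
$$
Since $\Lambda_n$ is bounded in $L^2$, we may pass to the limit. Then let $f(W)\to u'QW$ in $L^2$. The right side tends to $2u'Qu-u'Qu$. ∎

### S2. Martingales with Few Possible Values

The next lemma limits how often a martingale with few possible positions can move in every direction. It is a discrete relative of the parabolic estimate of Krylov (1976); see Kuo and Trudinger (1998) for difference equations. The idea of measuring sets of supporting slopes comes from that theory.

**Lemma S1.** *Let $(H_j,\mathcal F_j)_{0\le j\le\nu}$ be a martingale in $\mathbb R^r$ with $H_0=0$, and put*
$$
c_j=\min_{\|u\|=1}E\big[\,|u'(H_j-H_{j-1})|\ \big|\ \mathcal F_{j-1}\big].
$$
*Let $\mathcal A_0,\dots,\mathcal A_{\nu-1}$ be nonrandom sets with at most $M$ points each. For all $\gamma,\kappa>0$,*
$$
E\,\#\{1\le j\le\nu:\ H_{j-1}\in\mathcal A_{j-1},\ c_j\ge\gamma\}\le\frac{4E\|H_\nu\|}{\gamma\kappa}+\nu M\kappa^r .
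$$

*Proof.* Let $\eta=\gamma\kappa/4$, and let $\mathbb B$ be the closed unit ball. We construct continuous functions $\psi_j$ on $\mathbb B$ backward from $\psi_\nu=0$, and set
$$
\varphi_j(a)=\max_{g\in\mathbb B}\{g'a-\psi_j(g)\}.
$$
Each $\varphi_j$ is convex and 1-Lipschitz, and $\varphi_\nu(a)=\|a\|$.

Given $\psi_j$ and $a\in\mathcal A_{j-1}$, define
$$
l_a(g)=g'a-\varphi_j(a)+\eta,\qquad \mathbb B_a=\{g\in\mathbb B:l_a(g)\ge\psi_j(g)\}.
$$
Call $a$ *narrow* if $\mathbb B_a$ has diameter at most $\kappa$. Let $\psi_{j-1}$ be the pointwise maximum of $\psi_j$ and all $l_a$ with $a$ narrow.

We have $l_a\le\psi_j+\eta$ on $\mathbb B$. For narrow $a$, the set $\mathbb B_a$ occupies at most a fraction $\kappa^r$ of the volume of $\mathbb B$. Each backward step therefore raises the average of $\psi$ over $\mathbb B$ by at most $M\eta\kappa^r$. Consequently,
$$
\varphi_0(0)=-\min\psi_0\ge-\nu M\eta\kappa^r. \tag{6}
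$$

Since $\varphi_{j-1}\le\varphi_j$, Jensen's inequality shows that the drift
$$
E[\varphi_j(H_j)\mid\mathcal F_{j-1}]-\varphi_{j-1}(H_{j-1})
$$
is nonnegative. We claim that it is at least $\eta$ when $H_{j-1}=a\in\mathcal A_{j-1}$ and $c_j\ge\gamma$.

If $a$ is narrow, then $\psi_{j-1}\ge l_a$ gives $\varphi_{j-1}(a)\le\varphi_j(a)-\eta$. The claim follows from Jensen's inequality.

Otherwise, choose $g_1,g_2\in\mathbb B_a$ with $\|g_1-g_2\|>\kappa$, and write $\Delta=H_j-a$. Then
$$
\varphi_j(a+\Delta)\ge\varphi_j(a)-\eta+\max(g_1'\Delta,g_2'\Delta).
$$
The maximum equals $\frac12(g_1+g_2)'\Delta+\frac12|(g_1-g_2)'\Delta|$. Its conditional mean is at least $\kappa\gamma/2=2\eta$, which proves the claim.

Summing the drifts, $\eta$ times the expected count is at most $E\|H_\nu\|-\varphi_0(0)$. Now apply (6). ∎

### S3. Removing the Serial Dependence

Fix a block length $b\ge\max(p_1,1)$. Let
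$$
X_j=(y_t)_{(j-1)b<t\le jb},\qquad Z_j=b^{-1/2}\sum_{(j-1)b<t\le jb}z_t,\qquad \mathcal K=\sigma(U,v,Y_0,Y_b,Y_{2b},\dots).
$$
Given $v$, the process $(Y_t)$ is Markov. Hence the blocks $X_j$ are conditionally independent given $\mathcal K$, and the conditional law of $X_j$ depends only on $(v,Y_{(j-1)b},Y_{jb})$. The next lemma shows that revealing $\mathcal K$ gives away little information.

**Lemma S2.** *The quantity*
$$
\beta_b=E\big\|E[Z_j\mid\mathcal K]\big\|^2+E\big\|E[Z_jZ_j'\mid\mathcal K]-I_d\big\|
$$
*does not depend on $j$ and tends to zero as $b\to\infty$.*

*Proof.* By stationarity, take $j=1$. The martingale difference property gives $E[Z_1\mid v,Y_0]=0$. Together with the $L^1$ ergodic theorem, it also gives
$$
E[Z_1Z_1'\mid v,Y_0]=E\Big[b^{-1}\sum_{t=1}^bz_tz_t'\ \Big|\ v,Y_0\Big]\to I_d\quad\text{in }L^1. \tag{7}
$$
If the model has no lags, this is the assertion.

Otherwise, conditioning also on $Y_b$ amounts to conditioning on $\xi=\sum_{t=1}^bF^{b-t}Ge_t\sim N(0,V_b)$. Let $\xi^*$ be a copy of $\xi$ independent of everything else, and set
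$$
e_t^*=e_t+\Omega G'(F^{b-t})'V_b^{-1}(\xi^*-\xi),\qquad 1\le t\le b .
$$
By Gaussian regression, $(v,Y_0,e^*_1,\dots,e^*_b)$ is independent of $\xi$ and has the law of $(v,Y_0,e_1,\dots,e_b)$. Build $x_t^*$, $z_t^*$ and $Z_1^*$ from it through (2).

The powers of $F$ decay geometrically, and $V_b$ and $V_b^{-1}$ are bounded. So there are $C$ and $\omega<1$, independent of $b$, such that
$$
\|e_t^*-e_t\|+\|x_t^*-x_t\|\le C\omega^{b-t}\|\xi^*-\xi\|.
$$
It follows that
$$
\|z_t^*-z_t\|\le C'\omega^{b-t}\|\xi^*-\xi\|\,(\|x_t\|+\|e_t^*\|).
$$
The vector $x_t$ is the sum of a square-integrable function of $v$, which is independent of $(\xi,\xi^*)$, and a Gaussian vector with fixed covariance. The right side therefore has $L^2$ norm $O(\omega^{b-t})$, and $E\|Z_1^*-Z_1\|^2=O(1/b)$. By Cauchy–Schwarz, $E\|Z_1^*Z_1^{*\prime}-Z_1Z_1'\|\to0$ as well.

Finally, the conditional moments of $Z_1^*$ given $(v,Y_0,\xi)$ equal those of $Z_1$ given $(v,Y_0)$. The lemma follows from (7) and $E[Z_1\mid v,Y_0]=0$. ∎

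### S4. Proof of Theorem 3.4

Put $r=k+1$. We will choose a block length $b$, a truncation level $\lambda$, a threshold $\gamma$ and the constant $c\le1/b$, in that order. None of them will depend on $q$, $M$ or the sampler.

Since $q\le c$, the integer $\nu=\lfloor1/(qb)\rfloor$ is positive and at least $1/(2qb)$. Let $J$ be the least multiple of $\nu$ with $Jb\ge n$. Keep the sampler idle after time $n$.

**Step 1: a martingale driven by the register.** Let
$$
S_j=Z_j-E[Z_j\mid\mathcal K],\qquad \mathcal F_j=\mathcal K\vee\sigma(X_1,\dots,X_j).
$$
The $S_j$ are identically distributed martingale differences. They satisfy $E\|S_j\|^2\le d$ and
$$
E[S_jS_j'\mid\mathcal F_{j-1}]\preceq E[Z_jZ_j'\mid\mathcal K]. \tag{8}
$$
Define
$$
D=E\Big[\sum_{j\le J}S_j\ \Big|\ \mathcal K,L_n\Big],\qquad H_j=E[D\mid\mathcal F_j],\qquad\Delta_j=H_j-H_{j-1}.
$$
Then $H_0=0$ and $H_J=D$. By orthogonality,
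$$
\mathcal E:=E\|D\|^2=\sum_jE\|\Delta_j\|^2=\sum_jE[\Delta_j'S_j],\qquad \mathcal E\le Jd. \tag{9}
$$

Given $\mathcal K$, the final log is a function of $(L_{jb},w_{jb})$ and the blocks after $j$, which are conditionally independent of the earlier blocks. Integrating them out gives
$$
H_j=h_j(L_{jb},w_{jb}), \tag{10}
$$
where the function $h_j$ is determined by $\mathcal K$.

**Step 2: any $r$ coordinates are nearly degenerate.** For a set $\alpha$ of $r$ coordinates, let $\Delta_j^\alpha$ be the corresponding subvector and
$$
c_j^\alpha=\min_{\|u\|=1}E\big[\,|u'\Delta_j^\alpha|\ \big|\ \mathcal F_{j-1}\big].
$$
Set $\tau_0=0$. Let $\tau_1<\dots<\tau_N=J$ list the blocks $j$ that contain a selected unit or have $j$ divisible by $\nu$, and put $\tau_i=J$ for $i>N$. These are stopping times with gaps at most $\nu$. For large $n$,
$$
EN\le2qn+J/\nu\le3J/\nu .
$$

Condition on $\mathcal F_{\tau_{i-1}}$, on the event $\{N\ge i\}=\{\tau_{i-1}<J\}$, and consider the martingale
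$$
H_{(\tau_{i-1}+l)\wedge\tau_i}-H_{\tau_{i-1}},\qquad 0\le l\le\nu .
$$
While $\tau_{i-1}+l<\tau_i$, the log has not changed. By (10), the value at time $l$ then lies in a set of at most $M$ points, one for each register state, and this set is fixed by the conditioning.

Apply Lemma S1 to the coordinates $\alpha$ and sum over $i$. By Cauchy–Schwarz and orthogonality,
$$
E\sum_{i\le N}\|H_{\tau_i}-H_{\tau_{i-1}}\|\le(\mathcal E\,EN)^{1/2}\le J\sqrt{3d/\nu}.
$$
Hence
$$
\frac1JE\,\#\{j\le J:c_j^\alpha\ge\gamma\}\le\frac{4\sqrt{3d}}{\gamma\kappa\sqrt\nu}+3M\kappa^r .
$$
Take $\kappa=(\gamma^2/M)^{1/r}$. Since $qM^{2/r}\le c$, the right side is at most $4\sqrt{6bdc}\,\gamma^{-1-2/r}+3\gamma^2$. We choose $c$ so small that this is at most $4\gamma^2$.

Now split the sum of the $c_j^\alpha$ according to whether $c_j^\alpha<\gamma$. Since $\sum_jE(c_j^\alpha)^2\le\mathcal E\le Jd$, Cauchy–Schwarz gives
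$$
\frac1J\sum_jEc_j^\alpha\le(1+2\sqrt d)\,\gamma. \tag{11}
$$

**Step 3: the cross-covariances are nearly of rank $k$.** Let $C_j=E[\Delta_jS_j'\mid\mathcal F_{j-1}]$, and let $\sigma_j$ be its $r$th largest singular value. Then $C_jC_j'\succeq\sigma_j^2OO'$ for some $d\times r$ matrix $O$ with orthonormal columns.

By the Cauchy–Binet formula, the squares of the $r\times r$ minors of $O$ sum to one. Some row submatrix $O_\alpha$ thus has $|\det O_\alpha|\ge2^{-d}$. Its singular values are at most one, so the smallest is at least $2^{-d}$. For this $\alpha$ and every unit vector $u$,
$$
2^{-d}\sigma_j\le\big\|E[(u'\Delta_j^\alpha)S_j\mid\mathcal F_{j-1}]\big\|.
$$
Take the $u$ that attains $c_j^\alpha$, and split according to whether $\|S_j\|\le\lambda$. Bounding this $c_j^\alpha$ by the sum over all $r$-sets gives
$$
2^{-d}\sigma_j\le\lambda\sum_\alpha c_j^\alpha+E\big[\|\Delta_j\|\,\|S_j\|1_{\{\|S_j\|>\lambda\}}\ \big|\ \mathcal F_{j-1}\big].
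$$
By (9), (11) and Cauchy–Schwarz,
$$
\frac1J\sum_jE\sigma_j\le\varepsilon_1:=4^d\lambda(1+2\sqrt d)\gamma+2^d\Big(d\,E\big[\|S_1\|^21_{\{\|S_1\|>\lambda\}}\big]\Big)^{1/2}. \tag{12}
$$

**Step 4: the trace.** Let $\Pi_j$ project onto the $k$ leading right singular vectors of $C_j$. Then $\|C_j(I_d-\Pi_j)\|=\sigma_j$, so by (8),
$$
\begin{aligned}
\operatorname{tr}C_j&\le E[\Delta_j'\Pi_jS_j\mid\mathcal F_{j-1}]+d\sigma_j\\
&\le\tfrac12E[\|\Delta_j\|^2\mid\mathcal F_{j-1}]+\tfrac k2\big\|E[Z_jZ_j'\mid\mathcal K]\big\|+d\sigma_j .
\end{aligned}
$$
Take expectations and sum over $j$. By (9) and (12),
$$
\mathcal E/J\le k(1+\beta_b)+2d\varepsilon_1 .
$$

It remains to restore the terms $E[Z_j\mid\mathcal K]$. For $i<j$, the vector $E[Z_i\mid\mathcal K]$ is a function of $(v,Y_{(i-1)b},Y_{ib})$. It is therefore orthogonal to $Z_j$, and hence to $E[Z_j\mid\mathcal K]$. So these terms have a sum with squared $L^2$ norm at most $J\beta_b$. Also, $E[z_t\mid L_n,U]=0$ for $t>n$. Thus
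$$
(\operatorname{tr}\mathcal J_n)^{1/2}=\sqrt{\frac bn}\,\Big\|E\Big[\sum_{j\le J}Z_j\ \Big|\ L_n,U\Big]\Big\|_{L^2}\le\sqrt{\frac{Jb}n}\Big(\sqrt{k(1+\beta_b)+2d\varepsilon_1}+\sqrt{\beta_b}\Big).
$$
Here $Jb/n\to1$. Choose $b$ so that $\beta_b$ is small, then $\lambda$ large and $\gamma$ small so that $\varepsilon_1$ is small, and finally $c$ as in Step 2. This proves the bound on $\mathcal J_n$. Lemma 3.3 gives the statements about $Q$. ∎

### S5. Proof of Theorem 3.5

All design constants are fixed as $n\to\infty$. Let $\mathcal H_t=\sigma(v;\,e_s,U_s,\ s\le t)$, so that $x_t$ is $\mathcal H_{t-1}$-measurable. Write $\bar\theta=\operatorname{vec}\bar B$ and $\tilde\theta=\operatorname{vec}\tilde B$.

**Step 1: preliminary estimates.** The ergodic theorem and martingale orthogonality show that $\bar B-B=O_P(n^{-1/2})$ and that $\bar\Sigma,\bar\Omega$ are consistent. For any $\check B$,
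$$
z_t(\check B)=\Xi_nz_t+\big(\bar\Omega^{-1/2}\otimes\bar\Sigma^{-1/2}x_tx_t'\big)\operatorname{vec}(B-\check B), \tag{13}
$$
where $\Xi_n=\bar\Omega^{-1/2}\Omega^{1/2}\otimes\bar\Sigma^{-1/2}\Sigma^{1/2}\to I_d$ in probability. Stationarity gives $\max_{t\le n}\|x_t\|^2=o_P(n)$. Hence, if $\check B-B=O_P(n^{-1/2})$, then for any nonrandom intervals $\mathcal T_n\subset[1,n]$,
$$
\sum_{t\in\mathcal T_n}\|z_t(\check B)-z_t\|^2=o_P(|\mathcal T_n|). \tag{14}
$$

We also use a symmetry bound. If $f$ is odd and $\|f(e)\|\le1+\|e\|$, then
$$
\|Ef(e_1+\mu)\|\le C\|\mu\|, \tag{15}
$$
with $C$ depending only on $\Omega$. Indeed, the expectation vanishes at $\mu=0$, and differentiating the Gaussian density bounds its derivative on $\|\mu\|\le1$. For $\|\mu\|>1$ the growth condition suffices. We will apply (15) given $\mathcal H_{t-1}$ to the pilot residual $e_t+\mu_t$, where $\mu_t=(B-\bar B)'x_t$.

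In Stage 2, let $\zeta_t=\delta R_t-A_tz_t(\bar B)$ and $a_t=A_tz_t+\zeta_t$. Then
$$
\delta R_t=a_t+A_t\{z_t(\bar B)-z_t\}. \tag{16}
$$
Given $\mathcal H_{t-1}$ and $e_t$, the bounded vector $\zeta_t$ has mean zero and covariance $\delta^2I_k/4$. So the $a_t$ are martingale differences with $E\|a_t\|^2\le5k/4$.

**Step 2: the register.** Fix a signed coordinate vector $u$. Between two inspections in direction $u$ there are $2k$ additions, each raising $u'w$ by at most $m$. A signal in another direction, or a reset, either leaves $u'w$ unchanged or leaves it nonpositive. By induction, $u'w\le2km$ just after each inspection in direction $u$, and $u'w\le4km$ at all times. Thus $w$ takes at most $(8km+1)^k$ values.

**Step 3: the sampling rate.** Let $R_t^\circ=R_t1_{\{\|R_t\|_\infty\le m\}}$. Let $w_t^-$ be the value the register would have after an inspection at time $t$. It is bounded and $\mathcal H_{t-1}$-measurable. Each signal lowers $\|w\|^2$ by at least $(2km)^2$, so summing over Stage 2 gives
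$$
(2km)^2\,\#\{\text{signals}\}\le\sum_t\big(2(w_t^-)'R_t^\circ+\|R_t^\circ\|^2\big).
$$
After averaging over the rounding, $R_t^\circ$ is a bounded odd function of the pilot residual. By (15), the compensator of $\sum_t(w_t^-)'R_t^\circ$ is $O(\sum_t\|\mu_t\|)=O_P(\sqrt n)$. Its martingale part is also $O_P(\sqrt n)$.

Every large step has $\|R_t\|^2>m^2$. By (14) and (16), the number of selections in Stage 2 is therefore at most
$$
m^{-2}\sum_t\|R_t\|^2+o_P(n)=\frac q{2k}\sum_t\|a_t\|^2+o_P(n).
$$
This number is also at most $n$, so its expectation is at most $\frac58q(n_1-n_0)+o(n)$. Stage 1 contributes $qn_0$ in expectation and Stage 3 at most $\ell$. Hence $E|I|\le qn+o(n)$.

**Step 4: the limit of $\tilde B$.** On each stretch, the sum of all $R_t$ and the sum of the selected $\rho_t$ differ by the final register value, which is bounded. By (13), (16) and the ergodic theorem on each stretch,
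$$
\delta\sum_{t\in I\cap(n_0,n_1]}A_t'\rho_t=\sum_{n_0<t\le n_1}A_t'a_t+(1-q)n\,QP_*^{1/2}(\theta-\bar\theta)+o_P(\sqrt n).
$$
Substitution in (5) cancels the pilot error:
$$
W_n:=\sqrt nP_*^{1/2}(\tilde\theta-\theta)=\frac{Q^{-1}}{(1-q)\sqrt n}\sum_{n_0<t\le n_1}A_t'a_t+o_P(1).
$$

We apply the martingale central limit theorem to $(n^{-1/2}\sum A_t'a_t,\ \Lambda_n)$. The conditional covariances converge by the ergodic theorem. The Lindeberg condition holds because $z_t$ is stationary in $L^2$ and $\zeta_t$ is bounded. The first component has limiting variance $(1-q)(1+\delta^2/4)Q$, and its limiting covariance with the second is $(1-q)Q$. Thus $(W_n,\Lambda_n)$ has a centered jointly normal limit with
$$
\operatorname{var}W=\frac{1+\delta^2/4}{1-q}\,Q^{-1},\qquad E[W\Lambda']=I_d .
$$
By (3), the limit of $W_n$ under $\theta_n$ is $N(h,\operatorname{var}W)$. Since $\delta^2/4=k/(2qm^2)$, the estimator $\tilde B$ has the stated relative precision.

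**Step 5: least squares agrees with $\tilde B$.** We first show that $g=O_P(\sqrt n)$. In Stage 1, $E[1_{\{t\in I\}}z_t\mid\mathcal H_{t-1}]=0$. In Stage 2, given $\mathcal H_{t-1}$, the selection probability is an even function of the pilot residual. Applying (15) to the residual times this probability gives
$$
\big\|E[1_{\{t\in I\}}z_t\mid\mathcal H_{t-1}]\big\|\le C\|\bar B-B\|\,\|x_t\|^2 .
$$
So the compensator and the martingale part of $\sum_{t\in I,\,t\le n_1}z_t$ are both $O_P(\sqrt n)$. By (13) and Step 4, $g=O_P(\sqrt n)$.

Write $\tilde z_t=z_t(\tilde B)$, and let the following sums run over Stage 3. From (13), (14), stationarity and ergodicity,
$$
\sum\tilde z_t=o_P(\sqrt n),\qquad \frac1\ell\sum\tilde z_t\tilde z_t'=I_d+o_P(1),\qquad \frac1\ell\sum\|\tilde z_t\|^21_{\{\|\tilde z_t\|>\lambda_n\}}=o_P(1),
$$
where the last relation holds for any $\lambda_n\to\infty$ in probability.

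Let $s_t$ be the selection probability. Truncation can occur only when $\|\tilde z_t\|$ exceeds $\min(q,1-q)\,\ell/\|g\|$, which tends to infinity in probability. It changes $s_t$ by at most $\|g\|\|\tilde z_t\|/\ell$. Hence
$$
\sum s_t\tilde z_t=q\sum\tilde z_t-\Big(\frac1\ell\sum\tilde z_t\tilde z_t'\Big)g+o_P(\sqrt n)=-g+o_P(\sqrt n).
$$
Given the data and the earlier randomization, the selections in Stage 3 are independent. So $\sum(1_{\{t\in I\}}-s_t)\tilde z_t=O_P(\sqrt\ell)$.

Adding $g$, we find that $\sum_{t\in I}\tilde z_t=o_P(\sqrt n)$ over all three stages. The pilot alone ensures $(\sum_{t\in I}x_tx_t')^{-1}=O_P(1/n)$. Therefore
$$
\hat B_{n,I}-\tilde B=\Big(\sum_{t\in I}x_tx_t'\Big)^{-1}\sum_{t\in I}x_t(y_t-\tilde B'x_t)'=o_P(n^{-1/2}).
$$
The joint limit in Step 4, and with it the relative precision, carries over to $\hat B_{n,I}$. ∎

### S6. Proofs of the Corollaries

*Corollary 3.6.* We have $(\det Q)^{1/d}\le\operatorname{tr}Q/d$. The upper bound thus follows from Theorem 3.4, or from $Q\preceq I_d$ when $k=d$. For $k\ge1$, apply Theorem 3.5 with $Q=(k/d)I_d$ and $m=\lfloor(M^{1/k}-1)/(8k)\rfloor$. Then $qm^2\to\infty$, which gives the lower bound.

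Now fix an efficiency in $((k-1)/d,k/d)$. Theorem 3.4, applied with $k-1$, excludes it when $qM^{2/k}$ is below a small constant. Theorem 3.5 achieves it for small $q$ when $qM^{2/k}$ exceeds a large constant. ∎

*Corollary 3.7.* The upper bound is trivial for $k=d$, so let $k<d$. Take $x_t\equiv1$ and $\Omega=I_d$ in (2). Run the machine on $T$ units, select the next unit so that the final state is logged, and restart independently. This sampler belongs to $\mathcal S(1/(T+1),M)$. Conditioning only on the logged states shows that
$$
\mathcal J_n\succeq n^{-1}\lfloor n/(T+1)\rfloor\,\mathcal I .
$$
Theorem 3.4 now gives the upper bound.

For the lower bound, let $k\ge1$ and choose $\delta\to0$ with $\delta M^{1/k}/\sqrt T\to\infty$. Accumulate the first $k$ coordinates of $\operatorname{rd}((y_t-\mu)/\delta)$ in saturating counters centered at zero, each with $\lfloor M^{1/k}\rfloor$ states. By Kolmogorov's inequality, the probability that a counter saturates tends to zero. The final state therefore determines $k$ coordinates of the standard normal vector $T^{-1/2}\sum_t(y_t-\mu)$ up to $o_P(1)$. Their expected conditional variances tend to zero, so $\operatorname{tr}\mathcal I\ge(k-o(1))T$. ∎
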